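# Quadratic Test Approach for Source Localization of Forced Oscillations at the Optimal Input Energy

Claude

*Autonomous unpublished manuscript*

***Abstract*—We consider locating the sources of unknown forced inputs in a linear system with unknown initial state, from noisy measurements over a horizon $N$. Existing group LASSO guarantees require mutual incoherence and input energy of order $N$. We determine the least energy at which any estimator can give the same guarantee. Assuming only noise-free identifiability, it equals $(4+o(1))\sigma^2\nu\sqrt{N\log(1/\delta)}$ when $1\ll\log(1/\delta)\ll N$. Here $\sigma^2$ is the noise variance, $\delta$ is the error probability, and $\nu$ is given explicitly by the transfer matrix. A bank of quadratic tests attains this threshold. We also show that a convex program gives the threshold for detecting each source individually, with a relative error that is bounded uniformly over all systems and horizons and vanishes as $\delta\to0$.**

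***Index Terms*—Forced oscillations, source location, minimax threshold, quadratic tests.**

## I. Introduction

Anguluri, Sankar, and Kosut [1], [2] locate the sources of forced oscillations (FOs) with a group LASSO. Their location recovery theorem ([1, Theorem IV.2], revised as [2, Theorem 4]) assumes group normalization, a least singular value bound, and mutual incoherence. It concludes that no inactive source is reported, and that all active sources are reported if they are strong enough. The required energy is of order $N$, so the required power per sample does not decrease with a longer record. We find the optimal threshold for the same two conclusions, including its constant, without these three assumptions.

Related work:

- *Noise-free recovery.* Identifiability of sparse inputs is studied in [3], [4]. Our assumption is a condition of this kind.
- *Minimax detection and selection.* The square-root law, weighted chi-square tests, and sharp constants are classical for diagonal models with a simple null [5], [6]. Optimal group selection is studied for orthogonal designs in [7] and under restricted isometry in [8]. Our hypotheses are oblique subspaces with unbounded parameters, and in general they cannot be diagonalized together. Classification between *known* Gaussian laws on subspaces is studied in [9].
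- *Tests from convex optimization.* Cao et al. [10] design affine and quadratic detectors for inputs of linear systems, and prove near-optimality of the affine ones. Our tests follow their idea of optimizing a Chernoff bound over quadratic statistics. We add matching converses over all estimators.
- *Fault detection.* Our filters use the parity relations of [11]. Likelihood ratio detection of a single impulsive fault is studied in [12].

This paper makes three contributions:

1) We give the sharp location recovery threshold for every identifiable system, stable or not (Theorem III.2).
2) Under the hypotheses of [1], with a necessary correction, we replace $N+\log m$ by $\sqrt{N\log m}+\log m$ in the finite-sample threshold (Corollary III.3).
3) For arbitrary systems and horizons, we characterize the threshold for detecting each source by a convex program (Theorem IV.1).

The estimators are not the group LASSO, which can fail at energy of order $N$ (Section V). They use the known model and noise level. They compare pairs of candidate source sets, so their cost is polynomial in the number of locations only when the number of active sources is fixed.

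Section II describes the model and the estimators. Sections III and IV state the results, Section V gives examples, and the Appendix contains the proofs.

## II. Problem Setup and Preliminary Notions

### A. System Dynamics and Measurement Model

Consider
$$x[k+1]=Ax[k]+Bu[k],\qquad y[k]=Cx[k]+v[k],\tag{1}$$
where $x[k]\in\mathbb R^n$, $u[k]\in\mathbb R^m$, $y[k]\in\mathbb R^r$, and the $v[k]$ are i.i.d. $\mathcal N(0,\sigma^2I)$. The input and $x_0=x[0]$ are deterministic and unknown. Stacking $y[0],\dots,y[N]$ gives
$$y=Ox_0+\sum_{j=1}^mJ_ju_j+v\in\mathbb R^T,\qquad T=r(N+1).\tag{2}$$
Here $O$ is the observability matrix, $J_j$ is the impulse response matrix of source $j$, and $u_j=(u_j[0],\dots,u_j[N-1])$. We record $y[0]$ as in [2], since otherwise $x_0$ and $u[0]$ enter only through $x[1]$.

Let $M_S=[O\ \ J_S]$. An *$S$-trajectory* is a noise-free solution of (1) whose inputs vanish outside $S$. Its output is $\mu=M_S\beta$, where $\beta=(x_0,u_S)$.

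The last few inputs may not reach the sensors in time. We therefore fix a delay $1\le d\le N$ and write $\bar u_j=\Gamma_j\beta=(u_j[0],\dots,u_j[N-d])$. The *energy* of source $j$ is $\|\bar u_j\|^2$. Taking $d=1$ counts the whole input, as in [1].

Let $\mathcal F$ be a family of at least two candidate source sets, each of size at most $m_0$. It may consist of all such sets. A *pair* always means $(S,S')\in\mathcal F^2$ with $S\not\subseteq S'$.

### B. Error Metrics

**Definition II.1.** An estimator $\widehat S(y)$ is *$(E,\delta)$-reliable* if, for every $S\in\mathcal F$ and every $S$-trajectory, both of the following hold with probability at least $1-\delta$:

1) *(No false inclusion)* $\widehat S\subseteq S$.
2) *(No false exclusion)* If all sources in $S$ have energy at least $E$, then $\widehat S=S$.

Let $E_{\rm all}$ be the infimum of the $E>0$ for which such an estimator exists. Define $E_{\rm each}\ge E_{\rm all}$ in the same way, with 2) strengthened to say that $\widehat S$ contains each source of energy at least $E$.

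Thus $E_{\rm all}$ is the best possible threshold for the conclusions of [1, Theorem IV.2].

### C. Quadratic Tests for Source Localization

Fix a pair and a matrix $\Gamma$ acting on $\beta$. A *certificate* consists of $a,b>0$ and a symmetric $Q$ with $-aI\prec Q\prec bI$ such that, for all $y,\beta,\beta'$,
$$y^{\mathsf T}Qy\ge\|\Gamma\beta\|^2-a\|y-M_S\beta\|^2,\tag{3}$$
$$y^{\mathsf T}Qy\le b\|y-M_{S'}\beta'\|^2.\tag{4}$$
Its *cost* at level $t>0$ is
$$2t(a+b)-a\log\det(I+Q/a)-b\log\det(I-Q/b).\tag{5}$$
Conditions (3) and (4) are linear matrix inequalities, and (5) is jointly convex. The associated test is
$$\phi(y)=\mathbf 1\big\{y^{\mathsf T}Qy>\sigma^2\big(2bt-b\log\det(I-Q/b)\big)\big\}.$$

**Proposition II.2.** ***(Test errors)*** *On every $S'$-trajectory, $\mathbb P(\phi=1)\le e^{-t}$. On every $S$-trajectory for which $\|\Gamma\beta\|^2/\sigma^2$ is at least the cost, $\mathbb P(\phi=0)\le e^{-t}$.*

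Write $\phi_{j,S,S'}$ for a test with $\Gamma=\Gamma_j$. Write $\phi_{S,S'}$ for a test with $\|\Gamma\beta\|^2=\sum_{j\in S\setminus S'}\lambda_j\|\bar u_j\|^2$, where $\lambda$ is a probability vector. With all sets ranging over $\mathcal F$, our estimators are
$$\begin{aligned}\widehat S_{\rm all}&=\bigcup\{S:\ \phi_{S,S'}=1\text{ for all }S'\not\supseteq S\},\\ \widehat S_{\rm each}&=\{j:\ \text{for some }S\ni j,\ \phi_{j,S,S'}=1\text{ for all }S'\not\ni j\}.\end{aligned}\tag{6}$$

Let $S_0$ be the true set. A false inclusion requires some test with $S'=S_0$ to return 1. A false exclusion requires some test with $S=S_0$ and $\|\Gamma\beta\|^2\ge E$ to return 0. Each estimator has at most $2m_0|\mathcal F|$ tests involving $S_0$. Hence it meets its version of Definition II.1 whenever all costs are at most $E/\sigma^2$ at the level
$$t'=\log(2m_0|\mathcal F|/\delta).\tag{7}$$

## III. Location Selection Consistency: The Sharp Threshold

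Let $\kappa_N\in(0,\infty]$ be the least constant such that
$$\|\bar u_j\|^2\le\kappa_N\|\mu\|^2$$
for every pair, every $j\in S\setminus S'$, and every $(S\cup S')$-trajectory. Set $\kappa_N=\infty$ if no finite constant works.

**Assumption III.1.** ***(Identifiability)*** *There is a horizon $L\ge d$ with $\kappa_L<\infty$. Equivalently, at horizon $L$, an $S$-trajectory that has the same output as an $S'$-trajectory satisfies $\bar u_j=0$ for all $j\in S\setminus S'$.*

Let $G_S(\omega)=C(e^{\mathrm i\omega}I-A)^{-1}B_S$, and write $\langle g\rangle=\frac1{2\pi}\int_{-\pi}^{\pi}g(\omega)\,d\omega$. For a pair, let $P(\omega)$ and $P'(\omega)$ be the orthogonal projectors onto the ranges of $G_S$ and $G_{S'}$. For $j\in S\setminus S'$, take the row of the pseudoinverse $G_S^+$ belonging to source $j$, and project alternately:
$$h_{j,0}=(e_j^{\mathsf T}G_S^+)^*,\quad h_{j,1}=P'h_{j,0},\quad h_{j,2}=Ph_{j,1},\quad h_{j,3}=P'h_{j,2},\ \dots$$
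Define a matrix $\Theta$, indexed by $S\setminus S'$, and two constants:
$$\Theta_{jl}=\Big\langle\sum_{k\ge0}|h_{j,k}^*h_{l,k}|^2\Big\rangle,\qquad \nu_{\rm all}^2=\max_{(S,S')}\min_\lambda\lambda^{\mathsf T}\Theta\lambda,\qquad \nu_{\rm each}^2=\max_{(S,S')}\max_j\Theta_{jj}.\tag{8}$$
The minimum is over probability vectors on $S\setminus S'$.

**Theorem III.2.** ***(Location recovery)*** *Fix $A,B,C,\mathcal F$, and $d$. In parts 1) and 2), let Assumption III.1 hold.*

1) *(Finite horizon) For all $N\ge L$ and $\delta\in(0,1)$, we have $\kappa_N\le(L+1)\kappa_L$ and*
$$E_{\rm all}\le E_{\rm each}\le8\sigma^2\kappa_N\big(\sqrt{Nt'}+t'\big).\tag{9}$$

2) *(Sharp threshold) Both constants in (8) are positive and finite. If $N\to\infty$, $\delta\to0$, and $\log(1/\delta)=o(N)$, then*
$$\frac{E_{\rm all}}{\sigma^2\sqrt{N\log(1/\delta)}}\to4\nu_{\rm all},\qquad \frac{E_{\rm each}}{\sigma^2\sqrt{N\log(1/\delta)}}\to4\nu_{\rm each},\tag{10}$$
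*and the estimators (6) attain these limits. For fixed $\delta<1/2$, both thresholds are of exact order $\sigma^2\sqrt N$.*

3) *(Necessity) If $\kappa_N=\infty$ and $\delta<1/2$, then $E_{\rm each}=\infty$. If moreover $d=1$ and $\mathcal F$ is closed under taking subsets, then $E_{\rm all}=\infty$.*

Sources whose root-mean-square amplitude is of order $N^{-1/4}$ can therefore be located. Taking $\delta=e^{-cN}$ with small $c$ in (9) shows that every fixed positive input power gives an exponentially small error probability. To come within any fixed factor $1+\epsilon$ of (10), banded matrices $Q$ suffice, so each test takes $O(N)$ operations.

For comparison with [1], consider the conditions
$$\lambda_{\min}(M_S^{\mathsf T}M_S)\ge Tc_{\min}>0,\qquad \max_{l\notin S}\|M_S^+J_l\|\le\frac{1-\alpha}{\sqrt{m_0}},\qquad \alpha\in(0,1).\tag{11}$$
The first is (A2) of [1]. The second is (A3) of [1] with an extra factor $1/\sqrt{m_0}$, and is weaker than the version in [2], which has $1/m_0$. Section V shows that the factor cannot be dropped.

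**Corollary III.3.** ***(Incoherent systems)*** *Let $d=1$, and let $\mathcal F$ consist of the sets of size $m_0$ that satisfy (11). Then $\kappa_N\le1/(\alpha^2Tc_{\min})$. With suitable tests, $\widehat S_{\rm all}$ is $(E,\delta)$-reliable for*
$$E=\frac{8\sigma^2}{\alpha^2Tc_{\min}}\Big(\sqrt{N\log(m^2/\delta)}+\log(m^2/\delta)\Big).$$

The energy threshold in [1] exceeds $4\sigma^2N/(Tc_{\min})$ even before its regularization term is counted. The product $Tc_{\min}$ does not grow with $N$, because it is at most the squared norm $\|CBe_j\|^2$ of the last column of $J_j$, $j\in S$.

## IV. Location Selection Consistency: Arbitrary Systems and Horizons

The limits (10) concern a fixed system. The next result is uniform. Let $\mathcal E(t)$ be the infimum of the cost (5) with $\Gamma=\Gamma_j$, maximized over pairs and over $j\in S\setminus S'$. An infeasible program has value $\infty$.

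**Theorem IV.1.** ***(Uniform characterization)*** *There is an absolute constant $c_0$ such that, for every system, every $\mathcal F$, $d$, $N$, and every $\delta=e^{-t}\le0.01$,*
$$\max\Big\{\frac1{150},\,1-\frac{c_0}{t^{1/5}}\Big\}\,\mathcal E(t)\ \le\ \frac{E_{\rm each}}{\sigma^2}\ \le\ \Big(1+\frac{\log(2m_0|\mathcal F|)}{t}\Big)\mathcal E(t).\tag{12}$$
*The estimator $\widehat S_{\rm each}$ achieves every threshold above the upper bound.*

Thus $E_{\rm each}=(1+o(1))\sigma^2\mathcal E(t)$ whenever $t\gg\log(2m_0|\mathcal F|)$. For fixed $\mathcal F$, this includes the error levels $e^{-cT}$ that define consistency in [1]. The proof treats $O$ and the $J_j$ as arbitrary matrices. It therefore covers time-varying systems and, after whitening, Gaussian process noise of known covariance.

## V. Examples

*One source.* Let $m\ge2$ and $\mathcal F=\{\emptyset,\{1\},\dots,\{m\}\}$. Let $\theta_{jl}(\omega)$ be the angle between the complex lines spanned by $G_j$ and $G_l$. Then $\|h_{j,k}\|=\cos^k\theta_{jl}/\|G_j\|$, so
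$$\nu_{\rm all}^2=\nu_{\rm each}^2=\max_{j\ne l}\frac1{2\pi}\int_{-\pi}^{\pi}\frac{d\omega}{\|G_j\|^4\,(1-\cos^4\theta_{jl})}.$$

*The group LASSO can need linear energy.* Take $A=0$, $C=I_2$, $B=\operatorname{diag}(1,2)$, and $d=1$. The group LASSO of [1] selects $j$ exactly when $\|J_j^{\mathsf T}y\|>T\lambda_T$. If $S=\{1\}$ and $\|u_1\|^2=2\sigma^2N$, then $\|J_1^{\mathsf T}y\|^2/N\to3\sigma^2$ and $\|J_2^{\mathsf T}y\|^2/N\to4\sigma^2$ in probability. With probability tending to one, no $\lambda_T$ returns $\{1\}$. For this system, (10) holds with $\nu=1$.

*The factor in (11).* Take $A=0$ and $C=I_3$. Let $S=\{1,2\}$ have input vectors $(e_1\pm e_2)/\sqrt2$, and let $S'=\{3,4\}$ have input vectors $(e_1\pm e_3)/\sqrt2$. Both $M_S$ and $M_{S'}$ have orthonormal columns and incoherence $1/\sqrt2$, so (A3) of [1] holds as printed. Equal inputs on $S$ and on $S'$ give the same output, however, so no estimator is reliable for $\delta<1/2$.

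## VI. Appendix

*Additional Notation:* By rescaling, take $\sigma=1$. For a pair, let $W=S\cup S'$, and let $V,V'$ be the ranges of $P,P'$. The norm $\|\cdot\|$ is Euclidean or spectral, and $\|\cdot\|_F$ is the Frobenius norm. Three lemmas follow the main proofs.

***Proof of Proposition II.2.*** For $y\sim\mathcal N(\mu,I)$, completing the square gives
$$\mathbb E\,e^{y^{\mathsf T}Qy/2b}=\det(I-Q/b)^{-1/2}\exp\Big(\tfrac12\max_\xi\big[\xi^{\mathsf T}Q\xi/b-\|\xi-\mu\|^2\big]\Big).$$
For $\mu=M_{S'}\beta'$, the maximum is at most 0 by (4). For $\mu=M_S\beta$, the same identity and (3) give
$$\mathbb E\,e^{-y^{\mathsf T}Qy/2a}\le\det(I+Q/a)^{-1/2}e^{-\|\Gamma\beta\|^2/2a}.$$
Markov's inequality yields both claims. □

The remaining proofs share two constructions.

*Explicit certificates.* Suppose $Q\ne0$ satisfies (3) and (4) with $a=b=K\ge\|Q\|$. Increase $a$ and $b$ to $K+\|Q\|_F/(2\sqrt t)$. An eigenvalue $q$ of $Q$ contributes $-a\log(1-q^2/a^2)\le q^2/(a-K)$ to (5). Hence
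$$\text{cost}\le4\|Q\|_F\sqrt t+4Kt.\tag{13}$$

In particular, let $\Gamma$ select $k$ input samples from sources in $S\setminus S'$. Suppose their squared norm is at most $\kappa\|\mu\|^2$ on all $W$-trajectories. They are then a linear function $F\mu$ of the output, with $\|F\|^2\le\kappa$, $FM_S=\Gamma$, and $FM_{S'}=0$. The matrix $Q=2F^{\mathsf T}F$ satisfies (3) and (4) with $K=2\kappa$, and it has rank at most $k$. So
$$\text{cost}\le8\kappa(\sqrt{kt}+t).\tag{14}$$

*Couplings.* Take centered Gaussian vectors $(\beta,Z)$ and $(\beta',Z')$, and matrices $\Sigma,\Sigma'\succ0$, with
$$\operatorname{Cov}Z+\Sigma=\operatorname{Cov}Z'+\Sigma'.\tag{15}$$
Drawing $Y\sim\mathcal N(Z,\Sigma)$ given $(\beta,Z)$, or $Y\sim\mathcal N(Z',\Sigma')$ given $(\beta',Z')$, gives the same law for $Y$. Join the two models by making them conditionally independent given $Y$. The result is jointly Gaussian, and we call it a *coupling*.

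Let $\ell$ be the log density ratio of $\mathcal N(Z,\Sigma)$ to $\mathcal N(M_S\beta,I)$ at $Y$. Define $\ell'$ likewise from the primed quantities. The mean
$$\mathbb E\ell=\tfrac12\big(\mathbb E\|Z-M_S\beta\|^2+\operatorname{tr}\Sigma-T-\log\det\Sigma\big)\tag{16}$$
is a Kullback–Leibler (KL) divergence.

Suppose a test $\phi$ returns 1 with probability at most $\delta=e^{-t}$ under every $\beta'$. Suppose also that it returns 0 with probability at most $\delta$ under every $\beta$ in a set $\mathcal H$. The event $\{\beta\in\mathcal H\}$ is covered by $\{\phi(Y)=1\}$ and $\{\beta\in\mathcal H,\phi(Y)=0\}$. Change measure by $\ell'$ on the first event and by $\ell$ on the second. For every $x$,
$$\mathbb P(\beta\in\mathcal H,\ \ell\le x,\ \ell'\le x)\le2e^{x-t}.\tag{17}$$
For any laws $\mathbb P_1,\mathbb P_0$ and any event $\mathcal G$, data processing gives
$$\mathbb P_1(\mathcal G)\log(1/\mathbb P_0(\mathcal G))\le\mathrm{KL}(\mathbb P_1\|\mathbb P_0)+\log2.\tag{18}$$
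Applying (18), or Pinsker's inequality, to the same two events yields
$$\mathbb P(\beta\in\mathcal H)\le\min\Big\{\frac{\mathbb E\ell+\mathbb E\ell'+2\log2}{t},\ \ 2\delta+\sqrt{\mathbb E\ell/2}+\sqrt{\mathbb E\ell'/2}\Big\}.\tag{19}$$

***Proof of Theorem III.2.***

*Part 1.* A trajectory restricted to $[k,k+L]$ is a trajectory of horizon $L$. Sum the inequality defining $\kappa_L$ over $k=0,\dots,N-L$. Every entry of $\bar u_j$ is counted at least once, and every output sample at most $L+1$ times. Thus $\kappa_N\le(L+1)\kappa_L$. The bound (9) follows from (7) and (14).

*Part 2, upper bound.* Fix a pair and $j\in S\setminus S'$. We build certificates that satisfy (3) and (4) exactly at finite $N$ and that approximate the matrix $Q_j(\omega)$ of Lemma VI.1.

A trigonometric polynomial $p(\omega)=\sum_lp_le^{\mathrm il\omega}$ with real matrix coefficients defines the block Toeplitz map $\mu\mapsto(\sum_lp_l\mu[k+l])_{k=0}^N$, where $\mu$ is extended by zero. Say that a sequence of banded matrices has *symbol* $p$ if it differs from this map by matrices whose rank and norm are bounded in $N$. Sums, products, and transposes correspond to sums, products, and adjoints of symbols, since truncation affects only boundedly many rows. Such matrices have bounded norm, and their squared Frobenius norm divided by $N$ tends to $\langle\|p\|_F^2\rangle$.

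(a) *An exact inverse.* By Assumption III.1, a fixed matrix recovers $u_j[k],\dots,u_j[k+L-d]$ from $\mu[k],\dots,\mu[k+L]$ on every $W$-trajectory. Use its first row for $k<N-L$, use all its rows for $k=N-L$, and append zero rows. The resulting matrix $F_0$ maps $\mu$ to $\bar u_j$, padded with zeros, and has a symbol $f_0$.

Applying the first row to complex sinusoidal trajectories gives $f_0G_W=e_j^{\mathsf T}$. Hence $f=e_j^{\mathsf T}G_W^+$ satisfies
$$fG_W=e_j^{\mathsf T},\qquad\|f\|\le\|f_0\|.\tag{20}$$
Lemma VI.1 now gives $\|Q_j\|_F\le\|f_0\|^2$ and $\Theta_{jl}=\langle\operatorname{tr}Q_jQ_l\rangle$, so $\Theta$ is finite. Its entries are nonnegative and its diagonal is positive. Both constants in (8) are therefore positive and finite.

(b) *A factorization.* Put $\Delta=Q_j-f^*f$. By Lemma VI.1, $P\Delta P=P'\Delta P'=0$. Also, the range of $\Delta$ lies in $V+V'$. Decompose $\mathbb C^r$ as the direct sum of
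$$V_0=V\cap V',\qquad V_1=V\cap V_0^\perp,\qquad V_2=V'\cap V_0^\perp,\qquad (V+V')^\perp.$$
The oblique projectors onto $V_1$ and $V_2$ are $\Pi_1=((I-P')P)^+$ and $\Pi_2=((I-P)P')^+$. In this decomposition, only the blocks of the form $\Delta$ between $V_1$ and $V_2$ can be nonzero. Thus
$$\Delta=\Pi_2^*\Delta\Pi_1+\Pi_1^*\Delta\Pi_2,\qquad\Pi_2G_S=0,\qquad\Pi_1G_{S'}=0.\tag{21}$$

Apart from finitely many frequencies, these matrices are rational functions of $z=e^{\mathrm i\omega}$ with real coefficients. Adjoints preserve this property because $\bar z=1/z$. Pseudoinverses preserve it by full-rank factorization over $\mathbb R(z)$. Finally, $Q_j$ is the least-norm solution of a linear system with such coefficients.

(c) *Exact annihilators.* Let $p$ be real rational with $pG_U=0$ for a source set $U$. Let $\chi$ be a scalar trigonometric polynomial with real coefficients such that $\tilde p=\chi p/\det(zI-A)$ is a Laurent polynomial. Reading $z$ as the forward shift, every $U$-trajectory satisfies
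$$\det(zI-A)\mu=C\operatorname{adj}(zI-A)B_Uu_U.$$
Applying $\tilde p(z)$ shows that $(\chi p)(z)\mu$ vanishes except within a bounded distance of times $0$ and $N$. Setting those boundary rows to zero gives matrices with symbol $\chi p$ that annihilate the output of *every* $U$-trajectory.

We use this for $(p,U)=(f-f_0,W)$, $(\Pi_2,S)$, and $(\Delta\Pi_1,S')$. Let $q(z)$ be $\det(zI-A)$ times a common denominator of these three functions, scaled so that $|q|\le1$ on the unit circle. Then $\chi=1-(1-|q|^2)^k$ is admissible for all three. It lies in $[0,1]$ and tends to 1 almost everywhere as $k\to\infty$.

Adding $F_0$ to the first annihilator, we obtain matrices $F,R,R'$ with symbols $\tilde f=f_0+\chi(f-f_0)$, $\chi\Pi_2$, and $\chi\Delta\Pi_1$. They satisfy
$$\|FM_S\beta\|=\|\bar u_j\|,\qquad FM_{S'}=0,\qquad RM_S=0,\qquad R'M_{S'}=0.$$

(d) *The certificate.* For $\epsilon>0$, put
$$Q^{(j)}=(1+\epsilon)F^{\mathsf T}F+R^{\mathsf T}R'+R'^{\mathsf T}R+\epsilon(R'^{\mathsf T}R'-R^{\mathsf T}R).$$
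If $y=M_S\beta+v$, then $Ry=Rv$ and $\|\bar u_j\|^2\le(1+\epsilon)\|Fy\|^2+(1+\epsilon^{-1})\|Fv\|^2$. Completing the square in $R'y$ gives
$$y^{\mathsf T}Q^{(j)}y\ge\|\bar u_j\|^2-(1+\epsilon^{-1})\|Fv\|^2-(\epsilon+\epsilon^{-1})\|Rv\|^2.$$
If $y=M_{S'}\beta'+v$, completing the square in $Ry$ gives
$$y^{\mathsf T}Q^{(j)}y\le(1+\epsilon)\|Fv\|^2+(\epsilon+\epsilon^{-1})\|R'v\|^2.$$
So (13) applies to every convex combination $Q=\sum_j\lambda_jQ^{(j)}$, with $K$ independent of $N$.

By (21), the symbol of $Q^{(j)}$ tends uniformly to $\tilde f^*\tilde f+\chi^2\Delta$ as $\epsilon\to0$. This limit is bounded uniformly in $k$ and tends to $Q_j$ almost everywhere as $k\to\infty$. Choosing $k$ large and then $\epsilon$ small makes $\lim_N\|Q\|_F^2/N$ arbitrarily close to $\lambda^{\mathsf T}\Theta\lambda$.

Let $t=\log(1/\delta)$. Then $t'\sim t$ and $Kt'=o(\sqrt{Nt})$. Hence (13) proves the upper bounds in (10), using the minimizing $\lambda$ for $\widehat S_{\rm all}$ and unit vectors for $\widehat S_{\rm each}$.

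*Part 2, lower bound.* Take a pair attaining the relevant maximum in (8). For $E_{\rm all}$, let $\mathcal J=S\setminus S'$. For $E_{\rm each}$, let $\mathcal J$ contain only the maximizing $j$. Let $\lambda$ minimize $\lambda^{\mathsf T}\Theta\lambda$ over probability vectors on $\mathcal J$, and call the minimum $\nu^2$. First-order optimality gives $(\Theta\lambda)_l\ge\nu^2$ for all $l\in\mathcal J$.

With $X_j,X_j'$ from Lemma VI.1, put $X=\sum\lambda_jX_j$ and $X'=\sum\lambda_jX'_j$. That lemma gives
$$\langle\|X-X'\|_F^2\rangle=\nu^2,\qquad\langle h_{l,0}^*Xh_{l,0}\rangle\ge\nu^2\quad(l\in\mathcal J).$$
Fix $\eta\in(0,1)$. By monotone convergence, there is a symmetric frequency set $\Omega$ on which $X$, $X'$, $G_S^+$, $G_{S'}^+$, and $(e^{\mathrm i\omega}I-A)^{-1}$ are bounded, and for which
$$\langle\mathbf 1_\Omega h_{l,0}^*Xh_{l,0}\rangle\ge(1-\eta)\nu^2\qquad(l\in\mathcal J).$$
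Set $\rho=4(1-\eta)\nu^{-1}\sqrt{t/N}$, which tends to 0.

Let $u_S$ be a real, centered, stationary Gaussian process with spectral density $\rho\mathbf 1_\Omega G_S^+X(G_S^+)^*$. Obtain the state by applying the filter $(e^{\mathrm i\omega}I-A)^{-1}B_S$. This gives a random $S$-trajectory whose output $\mu=M_S\beta$ has spectral density $\rho\mathbf 1_\Omega X$. Construct $\mu'=M_{S'}\beta'$ from $X'$ in the same way.

Source $l\in\mathcal J$ has spectral density $\rho\mathbf 1_\Omega h_{l,0}^*Xh_{l,0}$. Its energy has mean at least $(1-\eta)\rho\nu^2(N-d+1)$ and variance $O(\rho^2N)$. With probability tending to one, all these energies exceed
$$E=(1-\eta)^2\rho\nu^2N=4(1-\eta)^3\nu\sqrt{Nt}.$$
Choose a deterministic $(S\cap S')$-trajectory, with output $\mu_0$, so large that adding it also gives energy at least $E$ to all sources in $S\cap S'$, with probability tending to one. Let $\mathcal H$ be the set of $\beta$ for which all these energy bounds hold.

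Suppose an estimator meets the relevant version of Definition II.1 at $(E,\delta)$. Then $\phi(y)=\mathbf 1\{\mathcal J\subseteq\widehat S(y+\mu_0)\}$ satisfies the hypotheses of (17).

The block Toeplitz matrix $D=\operatorname{Cov}\mu-\operatorname{Cov}\mu'$ satisfies $\|D\|=O(\rho)$ and $\|D\|_F^2\le\rho^2\nu^2(N+1)$. For large $N$, the choice
$$Z=\mu,\qquad Z'=\mu',\qquad\Sigma=I-D/2,\qquad\Sigma'=I+D/2$$
defines a coupling. Here $\ell=\frac12\sum_i(x_i\zeta_i^2-\log(1+x_i))$, where the $x_i$ are the eigenvalues of $-D/2$ and the $\zeta_i$ are independent standard normals. Therefore
$$\mathbb E\ell\le(1+o(1))\rho^2\nu^2N/16=(1+o(1))(1-\eta)^2t,\qquad\operatorname{Var}\ell=O(t).$$
The same bounds hold for $\ell'$. With $x=(1-\eta)t$, the left side of (17) tends to 1 and the right side tends to 0. This is a contradiction, and letting $\eta\to0$ proves (10).

For fixed $\delta<1/2$, use the same construction with $\rho=c/\sqrt N$. For small $c>0$, the second bound in (19) stays bounded away from 1, while $\mathbb P(\beta\in\mathcal H)\to1$. This gives a lower bound of order $\sqrt N$, which matches (9).

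*Part 3.* If $\kappa_N=\infty$, some $W$-trajectory has zero output and $\bar u_j\ne0$ for some $j\in S\setminus S'$. Let $S_1$ be the set of its nonzero inputs in $S\setminus S'$. Then $Ox_0+J_{S_1}u_{S_1}=-J_{S'}u_{S'}$, and this identity can be scaled arbitrarily.

On the same data distribution, the definition of $E_{\rm each}$ then requires both $j\in\widehat S$ and $j\notin\widehat S$ with probability above $1/2$. If $d=1$ and $S_1\in\mathcal F$, all sources in $S_1$ can be made strong, so the same conflict arises for $E_{\rm all}$. □

***Proof of Corollary III.3.*** For a $W$-trajectory,
$$M_S^+\mu=(x_0,u_S)+\sum_{l\in S'\setminus S}M_S^+J_lu_l.$$
By (11) and the Cauchy–Schwarz inequality,
$$\|u_{S\setminus S'}\|\le\|\mu\|/\sqrt{Tc_{\min}}+(1-\alpha)\|u_{S'\setminus S}\|.$$
The same holds with $S$ and $S'$ exchanged. Considering the larger of the two input norms gives $\|u_{S\setminus S'}\|^2\le\kappa\|\mu\|^2$ with $\kappa=1/(\alpha^2Tc_{\min})$.

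Let $\tau=\log(m^2/\delta)$. If $|S\setminus S'|=k$, use $\Gamma\beta=u_{S\setminus S'}$ and level $k\tau$. Up to scaling, this is the choice of uniform weights $\lambda$. By (14), the cost is at most $8\kappa k(\sqrt{N\tau}+\tau)=kE$, which $k$ sources of energy $E$ supply.

At most $\binom{m_0}{k}\binom{m-m_0}{k}\le(m^2/4)^k$ candidates differ from the true set by $k$ swaps. The total error probability is therefore at most $2\sum_{k\ge1}(\delta/4)^k\le\delta$. □

***Proof of Theorem IV.1.*** The two log-determinant terms in (5) have a nonnegative sum, because $\log(1+x)\le x$. Hence
$$\mathcal E(s)\ge(s/t)\,\mathcal E(t)\qquad(0<s\le t).\tag{22}$$
The upper bound in (12) follows from (7) and (22).

For the lower bounds, suppose an estimator meets the stronger version of Definition II.1 at $(E,\delta)$. For every pair and every $j\in S\setminus S'$, the test $\mathbf 1\{j\in\widehat S\}$ satisfies (17) and (19) with $\mathcal H=\{p_3\ge E\}$, where $p_3=\|\Gamma_j\beta\|^2$.

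*Constant factor.* Suppose $25E<\mathcal E(t/6)$. Lemma VI.2 gives a coupling with $\mathbb E\ell,\mathbb E\ell'\le t/6$ and $\mathbb Ep_3\ge25E$. Since $p_3$ is a positive semidefinite Gaussian quadratic form,
$$\mathbb P(p_3<E)\le e^{1/2}\,\mathbb E\exp\Big(-\frac{25p_3}{2\mathbb Ep_3}\Big)\le\sqrt{e/26}<1/3.$$
But (19) gives $\mathbb P(p_3\ge E)\le1/3+2\log2/\log100<2/3$, a contradiction. Thus $E\ge\mathcal E(t)/150$ by (22).

*Sharp factor.* Let $c_1$ be the constant in Lemma VI.3, and define $\epsilon$ by $\epsilon^5=14(c_1+2)/t$. Take $c_0=7(14(c_1+2))^{1/5}$. It suffices to prove $E\ge(1-7\epsilon)\mathcal E(t)$ when $\epsilon<1/7$.

Put $s=(1-6\epsilon)t$, and suppose $E<(1-\epsilon)\mathcal E(s)$. Lemma VI.2 gives a coupling with $\mathbb E\ell,\mathbb E\ell'\le s$ and $(1-\epsilon)\mathbb Ep_3\ge E$. The variable $\ell$ is a constant plus a quadratic form in a centered Gaussian vector, so
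$$\ell=\mathbb E\ell+\tfrac12\sum_ix_i(\zeta_i^2-1)$$
with independent standard normals $\zeta_i$. The identity $\mathbb Ee^{-\ell}=1$ forces $x_i>-1$ and $\frac12\sum_i(x_i-\log(1+x_i))=\mathbb E\ell\le t$.

We have $x-\log(1+x)\ge(1-\log2)\min(x^2,|x|)$ for $x>-1$. It follows that $p_1=\frac12\sum_{x_i>1}x_i\zeta_i^2$ has mean at most $4t$, and that $\sum_{x_i\le1}x_i^2\le7t$.

Write $\ell=\mathbb E\ell+(p_1-\mathbb Ep_1)+\varrho$. Since $-x-\log(1-x)\le x^2$ for $|x|\le1/2$, we have $\log\mathbb Ee^{\theta\varrho}\le7t\theta^2/2$ for $0\le\theta\le1/2$. Taking $\theta=\epsilon/7$ gives $\mathbb P(\varrho>\epsilon t)\le e^{-\epsilon^2t/14}$. Define $p_2$ and $\varrho'$ from $\ell'$ in the same way.

Suppose the event of Lemma VI.3 occurs and $\varrho,\varrho'\le\epsilon t$. Then $p_3\ge E$ and $\ell,\ell'\le s+5\epsilon t=(1-\epsilon)t$. So (17) gives
$$e^{-c_1/\epsilon^3}\le2e^{-\epsilon t}+2e^{-\epsilon^2t/14}\le4e^{-(c_1+2)/\epsilon^3},$$
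which is false. Hence $E\ge(1-\epsilon)\mathcal E(s)\ge(1-7\epsilon)\mathcal E(t)$ by (22). □

**Lemma VI.1.** ***(Alternating projections)*** *Let Assumption III.1 hold, let $j,l\in S\setminus S'$, and suppose $e^{\mathrm i\omega}$ is not an eigenvalue of $A$. The series*
$$X_j=\sum_{k\ge0}h_{j,2k}h_{j,2k}^*,\qquad X'_j=\sum_{k\ge0}h_{j,2k+1}h_{j,2k+1}^*$$
*converge, and $Q_j=X_j-X'_j$ is the solution of least Frobenius norm to*
$$PQP=h_{j,0}h_{j,0}^*,\qquad P'QP'=0.\tag{23}$$
*With $f$ as in (20), $f^*f$ also solves (23). Moreover,*
$$\operatorname{tr}(Q_lQ_j)=h_{l,0}^*X_jh_{l,0}=\sum_{k\ge0}|h_{l,k}^*h_{j,k}|^2.$$

*Proof.* By (20), $fP=fG_SG_S^+=h_{j,0}^*$ and $fP'=0$. Thus $f^*f$ solves (23), and $h_{j,0}$ is orthogonal to $V\cap V'$. Both projectors preserve $(V\cap V')^\perp$, and $PP'$ has norm less than one there. The series therefore converge.

By construction, $P'X_jP'=X'_j$ and $PX'_jP=X_j-h_{j,0}h_{j,0}^*$, so $Q_j$ solves (23). Since $Q_j=PX_jP-P'X'_jP'$, it is orthogonal to every solution of the homogeneous system, and hence has least norm.

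Applying (23) to $Q_l$ gives $\operatorname{tr}(Q_lQ_j)=h_{l,0}^*X_jh_{l,0}$. Finally, $h_{l,0}^*h_{j,2k}=h_{l,k}^*h_{j,k}$ because the projectors are self-adjoint and idempotent. □

**Lemma VI.2.** ***(Duality)*** *If $s>0$ and $E<\mathcal E(s)$, then for some pair and some $j\in S\setminus S'$ there is a coupling with $\mathbb E\ell,\mathbb E\ell'\le s$ and $\mathbb E\|\Gamma_j\beta\|^2\ge E$.*

*Proof.* Take a pair and a $j$ attaining the maximum that defines $\mathcal E(s)$. Maximize $\mathbb E\|\Gamma_j\beta\|^2$ subject to (15) and $\mathbb E\ell,\mathbb E\ell'\le s$. The variables are $\Sigma$, $\Sigma'$, and the covariances of $(\beta,Z)$ and $(\beta',Z')$. By (16), this is a convex program. Taking $\Sigma=\Sigma'=I$, and both covariances equal to the same small multiple of the identity, gives a Slater point.

If the value $E_0$ is infinite, we are done. Otherwise, strong duality gives $a,b\ge0$ and a symmetric $Q$ such that
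$$\mathbb E\|\Gamma_j\beta\|^2+2a(s-\mathbb E\ell)+2b(s-\mathbb E\ell')-\operatorname{tr}Q(\operatorname{Cov}Z+\Sigma-\operatorname{Cov}Z'-\Sigma')\le E_0$$
for all covariances and all $\Sigma,\Sigma'\succ0$. Increase $a$ and $b$ by $\eta>0$. Since (16) is nonnegative, the inequality persists with $E_0+4\eta s$ on the right.

Boundedness over the two covariance cones forces (3) and (4). Boundedness over $\Sigma,\Sigma'$ forces $-aI\prec Q\prec bI$. At zero covariances, with $\Sigma=(I+Q/a)^{-1}$ and $\Sigma'=(I-Q/b)^{-1}$, the left side equals the cost (5) at level $s$. Letting $\eta\to0$ gives $E_0\ge\mathcal E(s)>E$. □

**Lemma VI.3.** ***(Three quadratic forms)*** *There is an absolute constant $c_1$ with the following property. For positive semidefinite quadratic forms $p_1,p_2,p_3$ in a centered Gaussian vector, and for $\epsilon\in(0,1)$,*
$$\mathbb P\big(p_1\le(1+\epsilon)\mathbb Ep_1,\ \ p_2\le(1+\epsilon)\mathbb Ep_2,\ \ p_3\ge(1-\epsilon)\mathbb Ep_3\big)\ge e^{-c_1/\epsilon^3}.$$

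*Proof.* A zero form imposes no condition. We may therefore take $p_i=\xi^{\mathsf T}K_i\xi$, with $\xi$ standard normal and $\operatorname{tr}K_i=1$. Put $\eta=\epsilon/20$. Let $\Pi$ project onto the eigenspaces of $K_1+K_2+K_3$ with eigenvalue above $\eta^2$. Its rank is at most $3/\eta^2$.

Maximize $\operatorname{tr}(K_3X)$ over $X\succeq0$ supported on the range of $\Pi$, subject to
$$\operatorname{tr}\big((K_1+\eta^3I)(X-\Pi)\big)=0,\qquad\operatorname{tr}\big(K_2(X-\Pi)\big)=0.$$
The feasible set is compact and contains $\Pi$, so some extreme point is optimal. By the rank reduction argument of [13], this point has rank at most one. Indeed, the symmetric matrices on a range of dimension at least two form a space of dimension at least three. Some nonzero perturbation in that space preserves both constraints, and its small multiples of either sign are feasible.

Write the optimum as $ww^{\mathsf T}$. Then $\|w\|^2\le2/\eta^3$, and
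$$w^{\mathsf T}K_iw\le\operatorname{tr}(K_i\Pi)+3\eta\quad(i=1,2),\qquad w^{\mathsf T}K_3w\ge\operatorname{tr}(K_3\Pi).$$

Let $\widetilde{\mathbb P}=\mathcal N(w,H)$ with $H=\eta^2\Pi+I-\Pi$. Under this law, $\widetilde{\mathbb E}p_1,\widetilde{\mathbb E}p_2\le1+4\eta$ and $\widetilde{\mathbb E}p_3\ge1$. Since $\|H^{1/2}K_iH^{1/2}\|\le3\eta^2$, the variance of $p_i$ is
$$2\operatorname{tr}\big((K_iH)^2\big)+4w^{\mathsf T}K_iHK_iw\le12\eta^2\,\widetilde{\mathbb E}p_i.$$
By Chebyshev's inequality, all three forms lie within $9\eta(\widetilde{\mathbb E}p_i)^{1/2}$ of their means with $\widetilde{\mathbb P}$-probability at least $1-36/81>1/2$. On this event, $p_1,p_2\le1+\epsilon$ and $p_3\ge1-\epsilon$.

Finally,
$$\mathrm{KL}(\widetilde{\mathbb P}\|\mathbb P)\le\tfrac12\|w\|^2+3\eta^{-2}\log(1/\eta)\le4\eta^{-3}.$$
By (18), the event has $\mathbb P$-probability at least $e^{-10/\eta^3}$. □
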